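# $n(n+1)/2$ Stations Can Determine a Closed Riemannian Manifold From Travel Times, and Fewer Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering a medium from the travel times of waves emitted by unknown point sources is a basic geometric inverse problem, but its known uniqueness theorems use a continuum of receivers. We show that a finite array is enough, and we find its exact size. On every closed Riemannian manifold of dimension $n\ge3$, the unlabelled set of travel-time vectors to almost any $n(n+1)/2$ stations determines the manifold up to isometry. No smaller array does, on any manifold. If the emission times are also unknown, then $n(n+3)/2$ stations suffice. In dimension three these numbers are six and nine. Nothing is assumed about curvature, conjugate points or analyticity. The proof rests on a lossless encoding of points by their distances to finitely many reference points, an idea which underlies pathwise attention in neural filtering. We show that almost every choice of $2n+1$ reference points makes this encoding bi-Lipschitz. This yields a Lipschitz map between any two media with the same data, and the eikonal equations force that map to be an isometry.

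## 1 Introduction

In seismology, acoustic monitoring and elastography, one listens to a medium which one cannot enter. Point sources fire at unknown locations, and stations record when the first wave from each source arrives. Travel time is modelled by the distance $d$ of an unknown Riemannian manifold $(M,g)$. An array of stations $P=(p_1,\dots,p_m)$ therefore turns a source $x$ into the vector

$$\Phi_P(x)=\big(d(x,p_1),\dots,d(x,p_m)\big)\in\mathbb R^m. \tag{1}$$

A dense set of sources reveals the set $\Phi_P(M)$, without saying which vector belongs to which source. The task is to recover the topology and the metric of $M$ from this set.

With infinitely many stations, the problem is well understood. Kurylev [15] proved that travel times to all boundary points determine a compact manifold with boundary; see also [12]. Lassas and Saksala [16] treated closed manifolds with unknown emission times and an open set of stations, and Ivanov [11] extended and stabilized their theorem. Later work allows an open part of a strictly convex boundary [17], allows discrete sources [9], and proves Lipschitz stability [10]. For manifolds of dimension at least two, all of these results use a continuum of stations. Finite nets of observation points are treated in [13, 7, 8]. There the conclusion is an approximation, whose error tends to zero as the number of points tends to infinity.

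A real array is finite, and it stays fixed while the catalogue of events grows. To our knowledge, the following question has remained open:

> *Can finitely many stations determine an arbitrary smooth medium exactly, and how many are needed?*

We answer both parts for closed manifolds of every dimension $n\geq3$.

**Connections to Pathwise Attention and the Kuratowski Embedding.** Our starting point is the *pathwise attention* of Horvath, Kratsios, Limmer and Yang [1]. It encodes an input by its distances to finitely many reference inputs, followed by a softmax. They observe that this code can be made bi-Lipschitz on a Riemannian domain, so that any Lipschitz quantity is a Lipschitz function of the code. If the references are stations, then the code is (1). Moreover, a softmax forgets exactly a common additive constant, which here is the emission time.

The embedding theorem used in [1] is due to Katz and Katz [14], and a quantitative version is due to Roeer [18]. These results achieve distortion close to one by using a fine net, whose size depends on the geometry. We need only finite distortion, but with a number of stations depending on the dimension alone.

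**Main Result.** Theorem 1 shows that almost every array of

$$N=\frac{n(n+1)}2$$

stations determines $(M,g)$, and that no array of $N-1$ stations does. The competing manifold and its stations are arbitrary. Since almost every array works, the stations may be confined to any non-empty open set. With unknown emission times, $N+n$ stations suffice, which replaces the open set of stations in [16] by a finite set.

**Technical Contributions.** We first prove a Whitney-type theorem for distance functions which remains valid across cut loci (Proposition 1). Dimension counts of this kind go back to Whitney. They are known to give injectivity for analytic families of measurements [2] and for Euclidean positioning [4]. To handle the cut locus of a smooth metric, we use Zajíček's description [20] of the singularities of convex functions.

Reading off a metric from eikonal equations is classical [12], but the classical argument chooses suitable stations separately for each point. With a fixed array of $N$ stations, the equations can degenerate along a hypersurface, and a competitor might collapse a whole region onto it. We exclude this by sliding the stations along geodesics (Lemma 4). The last step of the proof uses a standard volume-rigidity argument; compare [6].

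### 1.1 The Reconstruction

The argument has three phases.

*Phase 1.* The travel-time vector locates its source stably, outside a negligible set.

*Phase 2.* Each station imposes one linear equation on the $N$ entries of the inverse metric.

*Phase 3.* The local information is propagated along geodesics from one station and glued along the cut locus of that station.

### 1.2 Organization of Paper

Section 2 fixes the setting, and Section 3 formalizes the three phases. Section 4 states the main theorem and derives it from four propositions. Section 5 records what remains open. The propositions are proved in Section 6. The standard facts (F1)–(F3) and (G1)–(G3) are stated in Appendix A.

## 2 The Setting

### 2.1 Regularity Conditions on the Medium

**Assumption 1 (Media).** A *medium* is a compact, connected, $C^\infty$ Riemannian manifold without boundary, of a fixed dimension $n\ge2$.

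Fix a medium $(M,g)$ and an array $P\in M^m$. "Almost every array" refers to the product of the Riemannian volumes, and $\mathcal H^s$ denotes Hausdorff measure. We write $r_i=d(\cdot,p_i)$. For $x\ne p$, let $\operatorname{Dir}(x,p)$ be the set of initial unit vectors of minimizing geodesics from $x$ to $p$. The cut time of a unit vector $u$ is $c(u)$. All the $r_i$ are smooth on the open set of full measure

$$\Omega=M\setminus\bigcup_{i=1}^m\big(\{p_i\}\cup\operatorname{Cut}(p_i)\big).$$

### 2.2 The Data

Let $\mathbf 1=(1,\dots,1)$, and let $\bar\Phi_P:M\to\mathbb R^m/\mathbb R\mathbf 1$ be $\Phi_P$ followed by the quotient map.

**Definition 1 (Determining Arrays).** A *competitor* is a medium $(M',g')$ with an array $P'\in(M')^m$. We say that $P$ *determines $M$ from travel times* if, for every competitor with $\Phi_{P'}(M')=\Phi_P(M)$, there is an isometry $F:M\to M'$ with $F(p_i)=p_i'$ for all $i$. We say that $P$ *determines $M$ from arrival times* if the same conclusion follows from $\bar\Phi_{P'}(M')=\bar\Phi_P(M)$.

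Objects belonging to a competitor carry a prime. We abbreviate $\Phi=\Phi_P$ and $\Phi'=\Phi_{P'}$.

## 3 The Reconstruction

### 3.1 Phase 1 - Encoding via Distances to Stations

**Definition 2 (Stable Points).** Let $\Psi$ be $\Phi$ or $\bar\Phi$. A point $x$ is *stable* for $\Psi$ if there are a neighbourhood $U$ of $x$ and $\kappa>0$ such that

$$|\Psi(y)-\Psi(z)|\ge\kappa\, d(y,z)\qquad\text{for all }y\in U,\ z\in M.$$

Let $\Sigma$ be the closed set of points which are not stable for $\Phi$.

**Proposition 1 (Generic Arrays Encode Losslessly).** *The following hold for almost every $P\in M^m$.*

1. *If $m\ge2n+1$, then $\Phi$ is a bi-Lipschitz embedding. If $m\ge2n+2$, then so is $\bar\Phi$.*
2. *If $m\ge n+2$, then $\mathcal H^{n-1}(\Sigma)=0$. Moreover, for almost every unit $\xi\in T_{p_1}M$, the segment $\{\exp_{p_1}(t\xi):0\le t\le c(\xi)\}$ misses $\Sigma$.*

The second part is needed in dimension three, where $N=6<2n+1$.

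### 3.2 Phase 2 - Decoding via the Eikonal Equations

On $\Omega$ we have $g^{-1}(dr_i,dr_i)=1$ for each $i$. These equations are linear in $g^{-1}$. For $m=N$, their determinant is

$$\Delta=\det\big(\nabla r_1\otimes\nabla r_1,\dots,\nabla r_N\otimes\nabla r_N\big), \tag{2}$$

computed in an orthonormal basis of the symmetric tensors. It is defined up to sign and is locally smooth on $\Omega$. Where $\Delta\ne0$, the differentials $dr_i$ determine $g$.

### 3.3 Phase 3 - Comparing Two Media

Suppose that $\Phi'(M')=\Phi(M)$. Put $V=M\setminus\Sigma$ and $V'=(\Phi')^{-1}(\Phi(V))$. A stable point is the only point in its fibre. Hence $V'$ is open, being the complement of $(\Phi')^{-1}(\Phi(\Sigma))$, and the *comparison map*

$$\psi=\Phi^{-1}\circ\Phi':V'\to V \tag{3}$$

is well defined and onto. It is locally Lipschitz by Definition 2, and $r_i'=r_i\circ\psi$ for all $i$. We will show that its inverse extends to an isometry.

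## 4 Main Result

**Theorem 1 (The Number of Stations Which Determine a Medium).** *Let $(M,g)$ be a medium of dimension $n\ge3$, and let $N=n(n+1)/2$.*

1. *If $m\ge N$, then almost every $P\in M^m$ determines $M$ from travel times.*
2. *If $m<N$, then no $P\in M^m$ does.*
3. *If $m\ge N+n$, then almost every $P\in M^m$ determines $M$ from arrival times. If $m\le N$, then none does.*

*For $n=2$, the bounds in Table 1 hold.*

**Table 1.** Station counts in Theorem 1.

| Data | Dimension | Almost every array works | No array works |
|---|---|---|---|
| Travel times | $n\ge3$ | $m\ge N$ | $m\le N-1$ |
| Arrival times | $n\ge3$ | $m\ge N+n$ | $m\le N$ |
| Travel times | $n=2$ | $m\ge4$ | $m\le2$ |
| Arrival times | $n=2$ | $m\ge6$ | $m\le3$ |

### 4.1 Proof Overview

We first differentiate the comparison map. The exceptional set of arrays below does not depend on the competitor.

**Proposition 2 (Infinitesimal Rigidity).** *Almost every $P\in M^m$ has the following property. Let $(M',P')$ be a competitor and $U'\subseteq M'$ an open set. Let $\psi:U'\to M$ and $\tau:U'\to\mathbb R$ be locally Lipschitz, with*

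$$r_i'=r_i\circ\psi+\tau,\qquad i=1,\dots,m. \tag{4}$$

1. *If $m\ge N$ and $\tau=0$, then $d\psi$ is a linear isometry almost everywhere.*
2. *If $m\ge N+n$ and the $p_i'$ are not all equal, then $d\tau=0$ almost everywhere.*

A Lipschitz map with isometric differential can still fold, so a global argument is also needed.

**Proposition 3 (Global Rigidity).** *An array which satisfies the conclusions of Propositions 1(2) and 2(1) determines $M$ from travel times.*

The lower bounds come from perturbations which the stations cannot detect.

**Proposition 4 (Invisible Perturbations).** *Let $P\in M^m$ be arbitrary. If $m<N$, then uncountably many pairwise non-isometric metrics on $M$ have the same map $\Phi_P$ as $g$. If $m\le N$, then $P$ does not determine $M$ from arrival times.*

**Proof of Theorem 1.** The negative statements follow from Proposition 4. By Propositions 1–3, almost every array with $m\ge\max\{N,n+2\}$ determines $M$ from travel times.

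Now let $m\ge\max\{N+n,2n+2\}$. Choose $P$ outside all the exceptional sets, and suppose that $\bar\Phi'(M')=\bar\Phi(M)$. By Proposition 1(1), $\psi=\bar\Phi^{-1}\circ\bar\Phi'$ is a Lipschitz map of $M'$ onto $M$. Equation (4) holds with the Lipschitz function $\tau=r_1'-r_1\circ\psi$. The $p'_i$ are not all equal, since $\bar\Phi(M)$ is not a point. Proposition 2(2) therefore shows that $\tau$ is constant.

Both $r_1'$ and $r_1\circ\psi$ have minimum zero, so $\tau=0$. Thus $\Phi'(M')=\Phi(M)$, and the travel-time result applies. The two maxima above equal $N$ and $N+n$ when $n\ge3$, and they equal $4$ and $6$ when $n=2$. ∎

## 5 Discussion and Future Work

Theorem 1 gives the exact number of stations for travel times in dimensions $n\ge3$. Two counts remain undetermined. For surfaces, we do not know whether three generic stations always suffice. For arrival times and $n\ge3$, we locate the threshold only between $N+1$ and $N+n$. We also prove no stability estimate for the metric, and we do not treat stations restricted to a boundary. The proof of Lemma 4 moves the stations in the interior, so the boundary case would need a further argument.

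## 6 Proofs

### 6.1 Lossless Encoding - Proof of Proposition 1

Let $W$ be a manifold. Call $E\subseteq W\times M$ *thin* if it is covered by countably many sets of the form

$$\{(w,G(w,a)):(w,a)\in A\},$$

where $A\subseteq W\times\mathbb R^{n-1}$ and $G:A\to M$ is locally Lipschitz. Thinness is preserved by restricting $w$ to a submanifold, and by adding variables to $w$ on which $E$ does not depend.

**Lemma 1 (Each Station Removes a Dimension).** *Let $E$ be thin, and let $s\ge0$ satisfy $s>\dim W-m$. For almost every $P$,*

$$\mathcal H^s\{w:(w,p_i)\in E\text{ for all }i\}=0 .$$

*When $s=0$, this set is empty.*

**Proof.** The pairs $(w,P)$ in question are covered by the images of countably many locally Lipschitz maps

$$(w,a_1,\dots,a_m)\mapsto\big(w,G_1(w,a_1),\dots,G_m(w,a_m)\big).$$

They therefore form a set of Hausdorff dimension at most $\dim W+m(n-1)<mn+s$. Apply (G1). ∎

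Let $\mathcal C$ be the set of pairs $(x,p)$ such that $x=p$ or $\operatorname{Dir}(x,p)$ has more than one element.

**Lemma 2 (Three Thin Sets).** *The following sets are thin:*

- *the set $\mathcal C\subseteq M\times M$;*
- *the set $E_1$ of $((x,y,\lambda),p)$ with $d(x,p)-d(y,p)=\lambda$, where $x\ne y$ and $\lambda\in\mathbb R$;*
- *the set $E_2$ of $((x,v,\lambda),p)$ such that $(x,p)\in\mathcal C$ or $\langle u,v\rangle=\lambda$ for some $u\in\operatorname{Dir}(x,p)$, where $v\in T_xM$ is a unit vector and $\lambda\in\mathbb R$.*

**Proof.** *Step 1: The set $\mathcal C$.* The diagonal is thin. For the rest we follow [20]. Work in a closed coordinate box on which $f(x,p)=C|p|^2-d(x,p)^2$ is convex in $p$, as in (F3). Let $(x,p)\in\mathcal C$ with $p\neq x$ in the interior of the box. By (F2), $f(x,\cdot)$ is not differentiable at $p$. Being convex, it has unequal one-sided derivatives in some coordinate $t$.

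Write $p=(t,a)$, and choose rationals $\alpha<\beta$ strictly between these derivatives. The function

$$G_\alpha(x,a)=\min_{t'}\big(f(x,t',a)-\alpha t'\big)$$

is Lipschitz, and so is $G_\beta$. Both minima are attained at $t$. Hence $t=(G_\alpha-G_\beta)(x,a)/(\beta-\alpha)$. Countably many such graphs cover the off-diagonal part of $\mathcal C$.

*Step 2: The set $E_1$.* By Step 1, we may assume that $(x,p),(y,p)\notin\mathcal C$. Put $w=(x,y,\lambda)$. The Lipschitz function $f(w,p)=d(x,p)-d(y,p)-\lambda$ then vanishes at $(w,p)$ and is differentiable in $p$ there.

Suppose that its derivative in some coordinate $t$ of $p=(t,a)$ is non-zero. For some integer $l$,

$$|f(w,t',a)|\ge|t'-t|/l\qquad\text{whenever }|t'-t|\le1/l .$$

Two zeros $(w,t,a)$ and $(\tilde w,\tilde t,\tilde a)$ with this property and with $|\tilde t-t|\le 1/l$ satisfy

$$|\tilde t-t|/l\le|f(w,\tilde t,a)-f(\tilde w,\tilde t,\tilde a)|\le\operatorname{Lip}(f)\big(|w-\tilde w|+|a-\tilde a|\big).$$

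Such zeros therefore lie on countably many Lipschitz graphs.

If instead the $p$-gradient vanishes, then $\operatorname{Dir}(p,x)=\operatorname{Dir}(p,y)$. Thus $x$ and $y$ lie on one minimizing geodesic from $p$. By (F1), $y\notin\operatorname{Cut}(x)$, and $p=\exp_x(t\exp_x^{-1}y)$ for some $t\in\mathbb R$. This is a smooth parametrization with $1\le n-1$ free parameters.

*Step 3: The set $E_2$.* Outside $\mathcal C$, we have

$$p=\exp_x\big(t(\lambda v+\sqrt{1-\lambda^2}\,\theta)\big)$$

for a unit vector $\theta\perp v$. For $|\lambda|<1$, this is smooth in $(x,v,\lambda)$ and in the $n-1$ parameters $(t,\theta)$. For $|\lambda|=1$, use $p=\exp_x(\pm tv)$. ∎

**Proof of Proposition 1.** Let $x$ be unstable for $\bar\Phi$. Passing to subsequences, we find $y_l\to x$ and $z_l\to z$, with $y_l\ne z_l$, such that the quotients

$$\frac{r_i(y_l)-r_i(z_l)}{d(y_l,z_l)},\qquad i=1,\dots,m,$$

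have a common limit $\mu$. If $x$ is unstable for $\Phi$, we can take $\mu=0$.

If $z\ne x$, then $((x,z,\mu\, d(x,z)),p_i)\in E_1$ for every $i$.

If $z=x$, we may assume that the directions from $y_l$ to $z_l$ converge to a unit vector $v$. Suppose that $(x,p_i)\notin\mathcal C$, with $\operatorname{Dir}(x,p_i)=\{u\}$. A convex function is strictly differentiable wherever it is differentiable. By (F2) and (F3), $r_i$ is therefore strictly differentiable at $x$, and $\mu=\langle u,v\rangle$. Hence $((x,v,\mu),p_i)\in E_2$ for every $i$.

The parameter spaces of $E_1$ and $E_2$ have dimension at most $2n+1$. Imposing $\lambda=0$ lowers this bound to $2n$, and also fixing $x$ lowers it to $n$.

Under the hypotheses of part 1, Lemma 1 with $s=0$ shows that every point is stable. Compactness gives a uniform lower Lipschitz bound, and the upper bound is immediate.

Now let $m\ge n+2$. Lemma 1 with $s=n-1>2n-m$ gives $\mathcal H^{n-1}(\Sigma)=0$. The direction from $p_1$ to $x$ depends smoothly on $x\notin\{p_1\}\cup\operatorname{Cut}(p_1)$. Hence the interior of almost every segment in part 2 misses $\Sigma$.

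It remains to treat the endpoints. Since $m-1>n$, Lemma 1 shows that each fixed $x$ is stable for almost every subarray $(p_2,\dots,p_m)$. It stays stable when any $p_1$ is added. Instability is a $G_\delta$ condition on $(x,P)$. We may therefore apply Fubini's theorem with $x=p_1$ and with $x=\exp_{p_1}(c(\xi)\xi)$. ∎

### 6.2 Infinitesimal Rigidity - Proof of Proposition 2

A *direction tuple* at $x\notin\{p_1,\dots,p_m\}$ is a tuple $u=(u_1,\dots,u_m)$ with $u_i\in\operatorname{Dir}(x,p_i)$. Using local orthonormal frames, we regard it as a point of $(S^{n-1})^m$. For an $O(n)$-invariant semialgebraic set $\mathcal U\subseteq(S^{n-1})^m$, let $B(\mathcal U)$ be the set of points having a direction tuple in $\mathcal U$.

**Lemma 3 (Rare Direction Tuples).** *If $0\le j<n$ and $\mathcal U$ has codimension at least $j+1$, then $\mathcal H^{n-j}(B(\mathcal U))=0$ for almost every $P$.*

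**Proof.** The pairs $(x,P)$ with $x\in B(\mathcal U)$ lie in the image of the smooth map

$$(x,u,t)\mapsto\big(x,\exp_x(t_1u_1),\dots,\exp_x(t_mu_m)\big),\qquad u\in\mathcal U,\ t\in\mathbb R^m. \tag{5}$$

Its domain has dimension at most $mn+n-j-1$. Apply (G1). ∎

We compute codimensions as follows. A polynomial which does not vanish identically on $S^{n-1}$ vanishes there on a set of dimension at most $n-2$. By (G3), this gives:

> $(\ast)$ Given a $\nu$-dimensional semialgebraic family of such polynomials, the tuples $u$ whose entries are all zeros of one member form a set of codimension at least $m-\nu$.

The positive semi-definite $n\times n$ matrices of rank $n-j$ form a manifold of dimension $N-j(j+1)/2$.

For $m=N$, let $\mathcal Z$ be the set of tuples for which the tensors $u_i\otimes u_i$ are linearly dependent. This means that $\langle hu_i,u_i\rangle=0$ for all $i$ and some symmetric $h$ of norm one. By $(\ast)$, $\mathcal Z$ has codimension at least one.

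Call a matrix $Q$ *collapsing for $u$* if $Q\ge0$, $\operatorname{rank}Q=n-1$, and $\langle Qu_i,u_i\rangle=1$ for all $i$. In that case $u\in\mathcal Z$, as $h=Q-I$ shows. This is the one case which counting directions does not exclude.

**Lemma 4 (No Collapse Onto a Hypersurface).** *Let $m=N$. Let $B^*$ be the set of points $x$ having a direction tuple with a collapsing matrix $Q$, such that either $x\notin\Omega$ or $Q\nabla\Delta(x)=0$. Then $\mathcal H^{n-1}(B^*)=0$ for almost every $P$.*

**Proof.** *Step 1: Discarding degenerate tuples.* Let $\mathcal U_0$ be the union of the following three sets, each of codimension at least two.

(a) The tuples for which the $u_i\otimes u_i$ span at most $N-2$ dimensions. Two of these tensors lie in the span of the other $N-2$. This confines each of the two corresponding vectors to a proper algebraic subset of the sphere.

(b) The tuples with a collapsing $Q$ for which $Q-I$ is singular. Each ray of matrices contains only finitely many such $Q$. They thus form a family of dimension at most $N-2$, and $(\ast)$ applies.

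(c) The tuples with a collapsing $Q$ for which $Q-I$ is invertible and some $u_i\perp\ker Q$. Here $Q-I$ restricts to an invertible map of $(\ker Q)^\perp$. So $u_i$ lies in a set of dimension at most $n-3$, which is empty if $n=2$. The total dimension is at most $(N-1)+(N-1)(n-2)+(n-3)=N(n-1)-2$.

By Lemma 3, we may discard $B(\mathcal U_0)$.

*Step 2: Reduction to fixed directions.* The remaining pairs $(x,P)$ are images under (5) of a Borel set of triples $(x,u,t)$ with $u\in\mathcal Z\setminus\mathcal U_0$ and $0<t_i\le c(u_i)$. These triples lie in finitely many manifolds of dimension at most

$$n+\big(N(n-1)-1\big)+N=Nn+n-1.$$

By Fubini's theorem and (G1), it suffices to fix $(x,u)$ and show that the relevant $t\in\mathbb R^N$ form a null set.

The alternative $x\notin\Omega$ means that some $t_i=c(u_i)$, which is a null condition. So assume that $t_i<c(u_i)$ for all $i$. The $u_i\otimes u_i$ span a hyperplane, and $Q-I$ lies on its normal line. Since $\det Q=0$, only finitely many $Q$ are collapsing for $u$. Fix one, and put $h=Q-I$.

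*Step 3: The gradient of $\Delta$.* The matrix in (2) has rank $N-1$ at $x$. Its adjugate is therefore non-zero, with rows $a_1h,\dots,a_Nh$ for some numbers $a_i$ which do not depend on $t$. Let $H_i(t_i)$ be the Hessian at $x$ of the distance from $\exp_x(t_iu_i)$. Jacobi's formula, in a frame which is parallel at $x$, gives

$$\nabla\Delta(x)=-2\sum_{i=1}^Na_i\,H_i(t_i)\,hu_i. \tag{6}$$

*Step 4: Sliding one station.* Fix $i$ with $a_i\ne0$. Along $t\mapsto\exp_x(tu_i)$, use a parallel frame of $u_i^\perp$. Let $C,S$ be the matrix solutions of the Jacobi equation with $C(0)=\dot S(0)=I$ and $\dot C(0)=S(0)=0$. Before the cut time, $S$ is invertible, $H_iu_i=0$, and $H_i=S^{-1}C$ on $u_i^\perp$. The Wronskian identities $S^\top\dot S=\dot S^\top S$ and $S^\top\dot C-\dot S^\top C=-I$ yield

$$\dot H_i=S^{-1}\big(\dot C-\dot SS^{-1}C\big)=-(S^\top S)^{-1}\qquad\text{on }u_i^\perp.$$

The vector $hu_i$ lies in $u_i^\perp$, and it is non-zero because (b) was discarded. Hence $\dot H_ihu_i$ is a non-zero vector of $u_i^\perp$. It does not lie on the line $\ker Q$, because (c) was discarded. By (6),

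$$\partial_{t_i}\big(Q\nabla\Delta(x)\big)=-2a_i\,Q\dot H_ihu_i\ne0.$$

The zeros of $Q\nabla\Delta(x)$ are thus isolated on each line in the direction $t_i$, so they form a null set. ∎

**Proof of Proposition 2.** By ignoring stations, we may take $m=N$ in part 1 and $m=N+n$ in part 2. We choose $P$ so that Lemma 3 holds for the finitely many sets $\mathcal U$ used below and, in part 1, so that Lemma 4 holds. None of these conditions involves the competitor.

*Step 1: Differentiating (4).* At almost every $x'\in U'$, the maps $\psi$, $\tau$ and $r_i'$ are differentiable and $|\nabla r_i'|=1$. At such a point, put

$$x=\psi(x'),\qquad A=(d\psi_{x'})^*:T_xM\to T_{x'}M',\qquad b=\nabla\tau(x'),\qquad Q=A^*A,$$

and write $\operatorname{rank}A=n-j$.

Suppose that $A=0$. Since $r_i$ is Lipschitz, (4) gives $\nabla r_i'=b$ for all $i$. In part 1 this is impossible, because $b=0$. In part 2, fix two distinct stations of the competitor. They lie on one minimizing geodesic from $x'$. By (F1), the minimizing segment between them is unique, and $x'$ lies on its geodesic extension. This is a null set.

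So $A\ne0$ almost everywhere. By (G2), $x$ is then not a station for almost every $x'$. If $u$ is any direction tuple at $x$, (F2) shows that $-Au_i$ is a supergradient of $r_i\circ\psi=r_i'-\tau$ at $x'$. It is therefore the gradient, and

$$|Au_i-b|=1,\qquad i=1,\dots,m. \tag{7}$$

By (G2), we may ignore any case in which the rank is $n-j$ and $x$ belongs to a fixed $\mathcal H^{n-j}$-null set.

*Step 2: Part 1.* Here (7) reads $\langle Qu_i,u_i\rangle=1$.

- If $2\le j<n$, then $(\ast)$ places $u$ in a set of codimension at least $j(j+1)/2\ge j+1$. Lemma 3 excludes this case.
- If $j=1$, then $Q$ is collapsing for $u$. When $x\in\Omega$, it follows that $\Delta(x)=0$. The derivative of $\Delta\circ\psi$ vanishes almost everywhere on its zero set, so $A\nabla\Delta(x)=0$ at almost every such point. Thus $x\in B^*$ for almost every $x'$ with $j=1$, and Lemma 4 excludes this case.
- If $j=0$ and $Q\ne I$, then $u\in\mathcal Z$. Lemma 3 excludes this case.

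Hence $Q=I$ almost everywhere.

*Step 3: Part 2.* By (7), every $u_i$ is a zero of

$$q(v)=\langle Qv,v\rangle-2\langle A^*b,v\rangle+|b|^2-1.$$

Let $1\le j<n$. Then $q/\operatorname{tr}Q$ belongs to the family of polynomials $\langle Rv,v\rangle+\langle\beta,v\rangle+\gamma$, where $R\ge0$ has rank $n-j$ and trace one, $\beta\in\operatorname{range}R$, and $\gamma\in\mathbb R$. No member vanishes identically on the sphere, because $R$ is not scalar. The family has dimension $N-j(j+1)/2+n-j$. By $(\ast)$, $u$ lies in a set of codimension at least $j+j(j+1)/2\geq j+1$. Lemma 3 excludes this case.

Let $j=0$. The restrictions to the sphere of polynomials of degree at most two form a vector space of dimension $N+n$. If the restriction of $q$ is non-zero, we normalize it and use $(\ast)$ to place $u$ in a set of codimension at least one. Lemma 3 excludes this case too.

Thus, almost everywhere, $A$ is invertible and $q$ vanishes on the sphere. Taking the odd part of $q$ gives $A^*b=0$, and so $b=0$. ∎

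### 6.3 Global Rigidity - Proof of Proposition 3

Suppose that $\Phi'(M')=\Phi(M)$, and let $\psi:V'\to V$ be the comparison map (3). By Proposition 2(1), its differential is isometric almost everywhere, so $\psi$ is locally $1$-Lipschitz. Write $\gamma_\xi$ and $\gamma'_\xi$ for the unit-speed geodesics from $p_1$ and $p_1'$.

*Step 1: Matching the tangent spaces.* By Proposition 1(2), $V$ contains a small ball about $p_1$. The first coordinate of the data is the distance to the first station. Hence the ball of the same radius about $p_1'$ lies in $V'$, and $\psi$ maps it onto the first ball. Shrinking the radius, we may assume that both are convex normal balls.

The curve $\psi\circ\gamma'_\xi$ is $1$-Lipschitz and is at distance $t$ from $p_1$ at time $t$. It is therefore a radial geodesic $\gamma_{L\xi}$. This defines a surjection $L$ between the unit tangent spheres. Dividing

$$d\big(\gamma_{L\xi}(t),\gamma_{L\eta}(t)\big)\le d'\big(\gamma'_\xi(t),\gamma'_\eta(t)\big)$$

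by $t$ and letting $t\to0$ shows that $L$ is non-expanding. A non-expanding surjection of a compact metric space onto itself is an isometry [5, §1.6]. So $L$ extends to a linear isometry, which we use to identify the two tangent spaces.

*Step 2: Following geodesics.* Call $\xi$ *good* if $\gamma_\xi([0,c(\xi)])\subseteq V$. Good directions are dense by Proposition 1(2). For a good $\xi$, let $T>0$ be the supremum of the times $t\le c'(\xi)$ such that $\psi\circ\gamma'_\xi$ is defined and equal to $\gamma_\xi$ on $[0,t]$.

By continuity, $\Phi'(\gamma'_\xi(T))=\Phi(\gamma_\xi(T))$. The first coordinate gives $r_1(\gamma_\xi(T))=T$, so $T\le c(\xi)$. Thus $\gamma_\xi(T)\in V$ and $\gamma'_\xi(T)\in V'$.

If $T<c'(\xi)$, then $\psi\circ\gamma'_\xi$ is defined a little beyond $T$. It is still $1$-Lipschitz and at distance $t$ from $p_1$ at time $t$. It is therefore a geodesic, and so equals $\gamma_\xi$. This contradicts the definition of $T$. Hence $T=c'(\xi)$. Since cut times are continuous, we obtain for every $\xi$ that

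$$c'(\xi)\le c(\xi),\qquad\Phi'(\gamma'_\xi(t))=\Phi(\gamma_\xi(t))\quad\text{for }0\le t\le c'(\xi). \tag{8}$$

*Step 3: Equality of the cut times.* Let $\xi$ be good and $0<t<c(\xi)$. The vector $\Phi(\gamma_\xi(t))$ belongs to $\Phi'(M')$. So it equals $\Phi'(\gamma'_\eta(t))$ for some $\eta$ with $t\le c'(\eta)$. By (8) and the stability of $\gamma_\xi(t)$, we have $\gamma_\eta(t)=\gamma_\xi(t)$. The minimizing geodesic to this point is unique, so $\eta=\xi$. Hence $c'(\xi)=c(\xi)$ for good $\xi$, and then for all $\xi$.

It follows that $\Theta(\gamma_\xi(t))=\gamma'_\xi(t)$ defines a diffeomorphism

$$\Theta:M\setminus\operatorname{Cut}(p_1)\to M'\setminus\operatorname{Cut}(p_1'),\qquad\Phi'\circ\Theta=\Phi.$$

On the dense open set $V\setminus\operatorname{Cut}(p_1)$, we have $\psi\circ\Theta=\mathrm{id}$. Thus $d\Theta$ is isometric on a dense set, and hence everywhere.

*Step 4: Gluing along the cut locus.* For a Borel set $B\subseteq V$,

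$$\psi^{-1}(B)\setminus\operatorname{Cut}(p_1')=\Theta\big(B\setminus\operatorname{Cut}(p_1)\big).$$

Cut loci are null, so $\operatorname{vol}\psi^{-1}(B)=\operatorname{vol}B$. By Lemma 6, $\psi$ has a locally Lipschitz inverse. This inverse equals $\Theta$ off $\operatorname{Cut}(p_1)$, so it is locally $1$-Lipschitz.

Since $\mathcal H^{n-1}(\Sigma)=0$, the minimizing segment from any $x\in V$ to almost every $y$ stays in $V$. Therefore $\psi^{-1}$ is $1$-Lipschitz for the distance of $M$. It extends to a $1$-Lipschitz map $F:M\to M'$, which equals $\Theta$ off $\operatorname{Cut}(p_1)$.

The image of $F$ is compact and dense, so $F$ is onto. Preimages under $F$ preserve volume, so Lemma 6 applies again. The inverse $F^{-1}$ is locally Lipschitz and equals $\Theta^{-1}$ off $\operatorname{Cut}(p_1')$, so it too is $1$-Lipschitz. Thus $F$ is an isometry. Finally, $\Phi'\circ F=\Phi$ gives $F(p_i)=p_i'$. ∎

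### 6.4 Invisible Perturbations - Proof of Proposition 4

**Lemma 5 (Perturbing Within the Eikonal Equations).** *Let $\tilde g$ be a smooth metric and $\tau$ a smooth function, equal to $g$ and to $0$ outside a compact subset of $\Omega$. If $w=r_i+\tau$ has unit $\tilde g$-gradient on $\Omega$, then $w=\tilde d(\cdot,p_i)$.*

**Proof.** The function $w$ is Lipschitz, has unit $\tilde g$-gradient almost everywhere, and vanishes at $p_i$. Hence $w\le\tilde d(\cdot,p_i)$.

For each $y\ne p_i$, there is a point $z\ne y$ with $w(z)+\tilde d(y,z)\le w(y)$. If $y\in\Omega$, follow the negative $\tilde g$-gradient of $w$ for a short time. Otherwise nothing has changed near $y$, and we follow a $g$-minimizing geodesic towards $p_i$ for a short time.

Given $x$, minimize $w$ on the compact set $\{y:w(y)+\tilde d(x,y)\le w(x)\}$, which contains $x$. By the previous paragraph, the minimizer is $p_i$. Hence $\tilde d(x,p_i)\le w(x)$. ∎

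**Proof of Proposition 4.** *Step 1: Too few equations.* Suppose that the tensors $dr_i\otimes dr_i$ have rank less than $N$ throughout $\Omega$, as they do when $m<N$. Their rank is constant on the open set where it is largest. So there is a smooth symmetric contravariant tensor field $h\not\equiv0$, compactly supported in that set, with $h(dr_i,dr_i)=0$ for all $i$.

For small $\varepsilon$, put $g_\varepsilon^{-1}=g^{-1}+\varepsilon h$. By Lemma 5, all these metrics have the same map $\Phi_P$. Their volumes

$$\operatorname{vol}(M,g_\varepsilon)=\int_M\det(I+\varepsilon h)^{-1/2}\,d\operatorname{vol}_g$$

form a strictly convex function of $\varepsilon$, and so take uncountably many values.

*Step 2: Arrival times with $m=N$.* By Step 1, we may assume that the $dr_i\otimes dr_i$ form a basis near some $x_0\in\Omega$. Let $\chi$ be a smooth bump function supported there and equal to $1$ near $x_0$. For small $\varepsilon$, the linear system

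$$g_\varepsilon^{-1}(dr_i+\varepsilon\, d\chi,\;dr_i+\varepsilon\, d\chi)=1,\qquad i=1,\dots,N,$$

defines a smooth metric, which we extend by $g$ outside the support of $\chi$. By Lemma 5, its travel-time map is $\Phi+\varepsilon\chi\mathbf 1$. Its arrival-time data are therefore those of $g$.

If $P$ determined $M$ from arrival times, then all these travel-time maps would have image $\Phi(M)$. So $\Phi(M)$ would contain $\Phi(x)+\varepsilon\mathbf 1$ for all $(x,\varepsilon)$ near $(x_0,0)$.

This parametrization has rank $n+1$ at $(x_0,0)$. Indeed, if $(v,\lambda)$ is in the kernel of its derivative, then the quadratic form $\langle\cdot,v\rangle^2-\lambda^2|\cdot|^2$ vanishes at every $\nabla r_i(x_0)$. The form is then zero, which forces $v=0$ and $\lambda=0$ because $n\ge2$. But $\Phi(M)$ has Hausdorff dimension at most $n$, a contradiction. ∎

## Appendix A Supplementary Material

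### A.1 Additional Background

We use the following facts about a medium; see [19] and [21, Chapter 10].

**(F1)** The cut time is continuous on the unit tangent bundle. Cut loci are closed and null, and $x\in\operatorname{Cut}(p)$ if and only if $p\in\operatorname{Cut}(x)$. The distance is smooth at pairs of distinct points which are not cut points of each other. If a minimizing segment extends to a longer minimizing segment, then its endpoints form such a pair, and it is the only minimizing segment between them.

**(F2)** For $x\ne p$ and $u\in\operatorname{Dir}(x,p)$,

$$d(\exp_xv,p)\le d(x,p)-\langle u,v\rangle+o(|v|).$$

The function $d(\cdot,p)$ is differentiable at $x$ exactly when $\operatorname{Dir}(x,p)=\{u\}$. Its gradient is then $-u$.

**(F3)** In a small coordinate box, $p\mapsto C|p|^2-d(x,p)^2$ is convex for some constant $C$ independent of $x$.

We also use three facts about dimension.

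**(G1)** Let $s\ge0$, and let $I\subseteq W\times M^m$ satisfy $\mathcal H^{mn+s}(I)=0$. Then $\mathcal H^s\{w:(w,P)\in I\}=0$ for almost every $P$. This follows from Eilenberg's inequality [22, 2.10.25].

**(G2)** Let $\psi$ be a locally Lipschitz map between manifolds, and let $\mathcal H^k(B)=0$ for an integer $k\ge1$. Then $\operatorname{rank}d\psi<k$ almost everywhere on $\psi^{-1}(B)$. This follows from the area formula [22, §3.2] on $k$-dimensional coordinate slices, together with Fubini's theorem. In particular, $d\psi=0$ almost everywhere on each level set.

**(G3)** A semialgebraic set is a finite union of smooth manifolds. Its projections are semialgebraic and have no larger dimension. If a semialgebraic map has image of dimension at most $a$ and fibres of dimension at most $b$, then its domain has dimension at most $a+b$; see [3].

### A.2 An Auxiliary Result

The next lemma is a local form of the standard volume-rigidity argument for $1$-Lipschitz maps; compare [6].

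**Lemma 6 (Volume Prevents Folding).** *Let $f:U_1\to U_2$ be a locally $1$-Lipschitz surjection between open subsets of Riemannian $n$-manifolds. Suppose that $\operatorname{vol}f^{-1}(B)=\operatorname{vol}B$ for all Borel sets $B\subseteq U_2$. Then $f$ is a homeomorphism with a locally Lipschitz inverse.*

**Proof.** Small balls of radius $\rho$ have volume $(1+o(1))\omega_n\rho^n$, locally uniformly in the centre. If $f(y)=f(z)$ with $y\ne z$, then two disjoint balls of radius $\rho$ map into one ball of radius $\rho$. This is impossible for small $\rho$. So $f$ is injective, and it is a homeomorphism by invariance of domain.

Fix $\varepsilon>0$ with $(1+\varepsilon)^n<2$. Let $y\ne z$ be close to a given point, and put $\rho=d(y,z)/2$. If $d(f(y),f(z))\le\varepsilon\rho$, then the disjoint open balls of radius $\rho$ about $y$ and $z$ map into a ball of radius $(1+\varepsilon)\rho$. This is again impossible. Hence $d(f(y),f(z))\ge\varepsilon\, d(y,z)/2$ locally. ∎
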